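# On the limits of successive approximations in average reward Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum Markov games with compact metric state and action spaces, a continuous reward and a weakly continuous law of motion. For one such law, with Cantor action sets, no Borel procedure produces a Borel solution of the average reward equation for all the rewards that admit a continuous solution. We also show that the assertion "bounded deviations of the finite-horizon values from linear growth imply a universally measurable solution" is equiconsistent with an inaccessible cardinal. Convergent methods are given when one action set is finite and these deviations are bounded, and when a continuous solution exists and a topological recurrence condition holds.

## 1. Introduction

This paper takes up the note [1] on Markov games with compact state and action spaces. That note assumes that the average reward equation has a continuous solution, and that one state is reached in a fixed number of steps with probability bounded away from zero. It proves that the successive approximations of White [2] then converge to the solution.

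With finitely many states the recurrence assumption can be dispensed with. A damped form of White's method converges whenever a solution exists [4], and a solution exists exactly when the finite-horizon values stay within a bounded distance of some sequence $nd$ [6]. See also [3, 5]. For general states and weakly continuous laws, solutions have been obtained under ergodicity conditions [7]. Particular schemes, such as the vanishing discount method, can fail although a solution exists [8]. This leaves the question whether *some* method of successive approximations solves the equation whenever it has a continuous solution.

Here we show that the answer is negative. All solutions are understood to be bounded.

* For one fixed law of motion, no procedure which is Borel in the reward finds a Borel solution whenever a continuous one exists. This covers all countably iterated pointwise limits of the usual schemes. Even one relative value cannot be found with error less than $1/2$. Moreover, the rewards having a continuous solution do not form a Borel set (Theorem 1).
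* The finite-state criterion for solvability is false for Borel solutions. For universally measurable solutions it can be neither proved nor refuted in ZFC, provided that an inaccessible cardinal is consistent (Theorem 2).
* A method exists if one player has finitely many actions and that criterion holds (Theorem 3). One also exists if there is a continuous solution and a topological form of the recurrence assumption holds (Theorem 4).

The negative results concern the relative value function. The average reward itself remains the limit of the normalized finite-horizon values.

Non-Borel value functions are familiar when the data are merely Borel [9], and so are set-theoretic questions about their measurability [10]. Our data are continuous. The construction was suggested by the transfinite closure processes for continuous invariant and Lyapunov functions [11], and by the use of such processes in completeness proofs [12]. Theorem 1 is analogous to the theorem of Dougherty and Kechris [13] on antidifferentiation. The step peculiar to games is Lemma 4, in which two extra moves force every Borel solution to be semicontinuous.

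## 2. Preliminaries

As in [1], we always assume that

(1) $S$, $A$ and $B$ are compact metric spaces,

(2) $r$ is continuous on $S\times A\times B$,

(3) $q(\cdot\,|s,a,b)$ is weakly continuous in $(s,a,b)$.

The metric of $S$ is $\rho$, and $\|\cdot\|$ is the supremum norm. Extend $r$ and $q$ by integration to the sets $P_A$, $P_B$ of mixed actions. For a bounded universally measurable $u$, put

$$Tu(s)=\sup_{\mu\in P_A}\inf_{\lambda\in P_B}\Big\{r(s,\mu,\lambda)+\int u(s')\,dq(s'|s,\mu,\lambda)\Big\}.$$

Where only one player's action matters, this is a supremum or an infimum over his pure actions. A *solution* is a constant $d$ together with a bounded universally measurable function $u$ such that

$$d+u(s)=Tu(s),\qquad s\in S. \tag{2.1}$$

The remaining condition of [1] will be assumed only where stated:

(4) the equation (2.1) has a continuous solution.

Let $V_n=T^n0$. The operator $T$ is monotone and commutes with the addition of constants. Hence every solution satisfies

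$$\|V_n-nd-u\|\le\|u\|. \tag{2.2}$$

A necessary condition for solvability is therefore that, for some $d$,

$$\sup_n\|V_n-nd\|<\infty. \tag{2.3}$$

Let $\mathbb N=\{0,1,\dots\}$, and let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification. The space $K$ of sequences $b=(b_1,b_2,\dots)$ in $\bar{\mathbb N}$ is homeomorphic to the Cantor set. We write $b|i=(b_1,\dots,b_i)$.

A *tree* is a set of finite words over $\mathbb N$ which is closed under taking initial segments. Trees form a compact metrizable space $\mathrm{Tr}$ in the product topology. A *branch* is an infinite sequence all of whose initial segments belong to the tree. The set of trees without a branch is denoted by $\mathrm{WF}$.

We need three known lemmas.

**LEMMA 1.** *The operator $T$ preserves upper semicontinuity and lower semicontinuity of bounded functions. If a bounded sequence of upper semicontinuous functions $u_k$ decreases to $u$, or one of lower semicontinuous functions increases to $u$, then $Tu_k\to Tu$ pointwise. The same holds for the operator $u\mapsto\sup_{a,b}\int u\,dq(\cdot|s,a,b)$.*

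**LEMMA 2.** *(a) Every coanalytic subset of a zero-dimensional Polish space is the inverse image of $\mathrm{WF}$ under a continuous map. The complement of $\mathrm{WF}$ is complete analytic, and in particular is not Borel.*

*(b) There are two disjoint coanalytic subsets of $K$ which no Borel set separates.*

*(c) Every projective subset of $K$ is obtained from a coanalytic subset of some $K^{p+1}$ by $p$ existential or universal quantifiers over $K$.*

**LEMMA 3.** *(a) If ZFC with an inaccessible cardinal is consistent, then so is ZFC with the statement that every set of reals definable from a countable sequence of ordinals is Lebesgue measurable.*

*(b) If all projective sets are Lebesgue measurable, then $\omega_1$ is inaccessible in the constructible universe. In particular, the axiom of constructibility implies that some projective set is not measurable.*

Proofs of Lemma 1 follow from [15, Chapter 7]. For Lemma 2 see [16, §§27, 32, 35, 37], and for Lemma 3 see [17, 18].

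## 3. Construction of the games

In this section $A=B=K$. A player chooses an element of $\bar{\mathbb N}$ through the first coordinate of his action. He makes a binary choice according to whether this coordinate is $0$. "Semicontinuous" means upper semicontinuous everywhere or lower semicontinuous everywhere.

First, let $G$ be a game with state space $S_0$. Put

$$\Sigma=\{\sigma\in S_0^{\bar{\mathbb N}}:\ \rho(\sigma_i,\sigma_\infty)\le2^{-i}\text{ for all }i\in\mathbb N\}.$$

This space is compact and metrizable, and $(\sigma,i)\mapsto\sigma_i$ is continuous on $\Sigma\times\bar{\mathbb N}$. For $\omega\in\mathrm{Tr}$, $b\in K$ and $i\in\bar{\mathbb N}$, define

$$n(\omega,b,i)=\begin{cases}i+b_1+\dots+b_i&\text{if }i<\infty\text{ and }b|i\in\omega,\\ \infty&\text{otherwise.}\end{cases}$$

Each finite value arises from only finitely many pairs $(i,b|i)$, so it is taken on a clopen set. Thus $n$ is a continuous map into $\bar{\mathbb N}$.

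The game $\widehat G$ is obtained by adding to $S_0$ the disjoint compact sets $\Sigma^2\times\mathrm{Tr}$ and $\Sigma^2\times\mathrm{Tr}\times K$. The reward is zero on them, and the moves are as follows.

* At $(\sigma,\sigma',\omega)$, player II chooses $b\in K$, and the next state is $(\sigma,\sigma',\omega,b)$.
* At $(\sigma,\sigma',\omega,b)$, player I chooses $i\in\bar{\mathbb N}$. The next state is $\sigma_i$ or $\sigma'_{n(\omega,b,i)}$, each with probability $1/2$.

Then $\widehat G$ satisfies (1)–(3), and its law does not depend on the reward of $G$.

**LEMMA 4.** *Every continuous solution for $G$ extends to a continuous solution for $\widehat G$. The restriction to $S_0$ of every Borel solution for $\widehat G$ is a semicontinuous solution for $G$.*

PROOF. The equation defines the extension first at the new states of player I and then at those of player II. It is continuous by Lemma 1.

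Let $(d,u)$ be a Borel solution for $\widehat G$. Its restriction is a solution for $G$, since the play never leaves $S_0$. Suppose that the restriction is neither upper nor lower semicontinuous. As $u$ is bounded, passing to subsequences gives $\sigma,\sigma'\in\Sigma$, a number $h$ and $\varepsilon>0$ such that, for all finite $i$,

$$h\le u(\sigma_i)\le h+\varepsilon,\qquad u(\sigma_\infty)\le h-\varepsilon,\qquad u(\sigma'_i)\le u(\sigma'_\infty)-2\varepsilon .$$

Two applications of (2.1) give

$$2u(\sigma,\sigma',\omega)+4d=\inf_{b}\sup_{i}\big\{u(\sigma_i)+u(\sigma'_{n(\omega,b,i)})\big\}. \tag{3.1}$$

Put $\theta=h+u(\sigma'_\infty)$. The sum in braces is at least $\theta$ if $i$ is finite and $b|i\notin\omega$. It is at most $\theta-\varepsilon$ if $i$ is finite and $b|i\in\omega$, and also if $i=\infty$.

Therefore the right side of (3.1) is at least $\theta$ when $\omega$ has no branch, and at most $\theta-\varepsilon$ when $\omega$ has a branch. Since $u$ is Borel, $\mathrm{WF}$ is Borel. This contradicts Lemma 2. ∎

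Next, we make semicontinuity enforce a system of inequalities. Let $F$ and $E$ be nonempty compact metric spaces, and let

$$e\mapsto(x_e,y_e,g_e,c_e)\in F\times F\times\mathbb R\times[0,\infty)$$

be continuous on $E$. Suppose that its range is invariant under $(x,y,g,c)\mapsto(y,x,-g,c)$. Call a function $f$ on $F$ *admissible* if

$$|f(y_e)-f(x_e)-g_e|\le c_e\qquad\text{for all }e\in E. \tag{3.2}$$

Choose an embedding $\kappa$ of $E\times\{\mathrm I,\mathrm{II}\}$ into $\{1\}\times[0,1]^{\mathbb N}$. Let $S_0$ consist of the points $(x,0)$ with $x\in F$, which we identify with $x$, and the points

$$[e,P,m]=\big(x_e,\,2^{-m}\kappa(e,P)\big),\qquad e\in E,\ P\in\{\mathrm I,\mathrm{II}\},\ m\in\mathbb N .$$

The space $S_0$ is compact. The states with $m=0$ form a clopen subset, and $[e,P,m]\to x_e$ as $m\to\infty$. Define a game $G$ on $S_0$ as follows.

* Outside the set $m=0$, the state $(x,v)$ moves to $(x,2v)$ with reward zero. Thus the points of $F$ are absorbing, and $m$ counts down to $0$.
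* At $[e,P,0]$, player $P$ either moves to $x_e$ with reward zero, or moves to $y_e$. The latter move has reward $-g_e-c_e$ if $P=\mathrm I$, and $-g_e+c_e$ if $P=\mathrm{II}$.

This game satisfies (1)–(3), and its law does not depend on $g$ or $c$.

**LEMMA 5.** *Every continuous admissible function extends to a continuous solution for $G$. The restriction to $F$ of every semicontinuous solution is admissible.*

PROOF. The absorbing states force $d=0$. With $f=u|_F$, the rest of (2.1) says that, for all $m$,

$$\begin{aligned}u[e,\mathrm I,m]&=\max\{f(x_e),\ f(y_e)-g_e-c_e\},\\ u[e,\mathrm{II},m]&=\min\{f(x_e),\ f(y_e)-g_e+c_e\}.\end{aligned} \tag{3.3}$$

If $f$ is admissible, both right sides equal $f(x_e)$. So $u(x,v)=f(x)$ is a solution, and it is continuous when $f$ is.

If $u$ is upper semicontinuous, letting $m\to\infty$ in the first line gives $f(y_e)-f(x_e)-g_e\le c_e$ for all $e$. If $u$ is lower semicontinuous, the second line gives $f(y_e)-f(x_e)-g_e\ge-c_e$ for all $e$. In either case the symmetry of the system gives (3.2). ∎

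Finally, we choose the system. Give $\Omega=\mathbb N^{\mathbb N}$ the metric $2^{-j}$, where $j$ is the length of the longest common initial segment. For a word $t$, let $\Omega_t$ be the set of sequences beginning with $t$, and let $1_t$ be its indicator.

Let $F$ be the set of 1-Lipschitz functions from $\Omega$ to $[0,1]$, with the topology of pointwise convergence. It is convex, compact and metrizable. It contains

$$z_0=0,\qquad z_1=1_{(0)},\qquad z_2=1_{(0)}+1_{(1)} .$$

Enumerate the nonempty words as $t_0,t_1,\dots$. Given two trees $\tau_0,\tau_1$, let $\tau$ be the set of words consisting of a letter $i\in\{0,1\}$ followed by a word of $\tau_i$. The space $E$ has two parts.

* The first is the closed set of $(k,x,y)\in\bar{\mathbb N}\times F\times F$ such that $|x-y|\le2^{-k}1_{t_k}$ on $\Omega$. For $k=\infty$ this means $x=y$. Here $x_e=x$, $y_e=y$ and $g_e=0$. We put $c_e=2^{-k}$ if $k<\infty$ and $t_k\in\tau$, and $c_e=0$ otherwise.
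* The second consists of two isolated points, with data $(z_0,z_2,1,0)$ and $(z_2,z_0,-1,0)$.

Only $c$ depends on the trees. It is continuous on $E$, and it depends continuously on $(\tau_0,\tau_1)$ in the supremum norm.

**LEMMA 6.** *If $\tau_0$ or $\tau_1$ has a branch, there is a continuous admissible function. Conversely, if $f$ is admissible and semicontinuous, and $f(z_i)\ne f(z_{i+1})$ for an $i\in\{0,1\}$, then $\tau_i$ has a branch.*

PROOF. Let $\beta$ be the letter $i$ followed by a branch of $\tau_i$. The function $f(x)=x(\beta)$ is continuous, and $f(z_2)-f(z_0)=1$. Since $\beta\in\Omega_{t_k}$ implies $t_k\in\tau$, it is admissible.

For the converse, let $t=t_k\notin\tau$, and let $x,y\in F$ agree outside $\Omega_t$. Divide the segment from $x$ to $y$ into $2^k$ equal parts and apply (3.2) to each part. This shows that

$$f(x)=f(y)\quad\text{whenever }t\notin\tau\text{ and }x=y\text{ outside }\Omega_t . \tag{3.4}$$

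We shall use no other consequence of admissibility. Since (3.4) also holds for $-f$, we may suppose that $f$ is upper semicontinuous.

For a word $t$ of length $j\ge1$, call $(x,y)\in F^2$ a *descent at $t$* if

* $x$ and $y$ agree outside $\Omega_t$ and are constant on $\Omega_t$,
* $|x-y|\le2^{-j}$, and
* $f(y)<f(x)$.

By (3.4), a descent at $t$ can exist only if $t\in\tau$. One half of the segment between $z_i$ and $z_{i+1}$, suitably oriented, is a descent at $(i)$.

Let $(x,y)$ be a descent at $t$. Define $y_n$ to be $y$ on $\bigcup_{l<n}\Omega_{tl}$ and $x$ elsewhere. We check that $y_n\in F$. On a pair of points not both in $\Omega_t$, it agrees with $x$ or with $y$. At two points of $\Omega_t$, its values can differ only if the points are at distance $2^{-j}$, and then they differ by at most $2^{-j}$.

Now $y_0=x$ and $y_n\to y$. By upper semicontinuity,

$$\limsup_n f(y_n)\le f(y)<f(y_0).$$

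Hence $f(y_{l+1})<f(y_l)$ for some $l$. These two functions agree outside $\Omega_{tl}$ and are constant on it. One half of the segment joining them is therefore a descent at $tl$.

Continuing in this way, we obtain an infinite sequence beginning with $i$ whose nonempty initial segments all lie in $\tau$. So $\tau_i$ has a branch. ∎

## 4. The non-existence of a method of successive approximations

Fix $S$, $A$, $B$ and $q$. Let $R\subset C(S\times A\times B)$ be the set of rewards for which (4) holds.

A *Borel method* on a set of rewards assigns to each $r$ in that set a Borel function $u_r$ on $S$, in such a way that $r\mapsto u_r(s)$ is Borel measurable on that set for every $s$.

White's iterates, their damped or averaged forms, and the discounted values all depend continuously on $r$. Borel methods are closed under pointwise limits, and under upper and lower limits when these are finite. Hence whatever is obtained from such schemes by countably many passages to the limit is a Borel method. No computability or rate of convergence is required.

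**THEOREM 1.** *There are compact metric spaces $S$ and $A=B=K$, a weakly continuous law $q$, and states $z_0,z_1$ with the following properties.*

*(a) At each state at most one player influences the motion. Each transition is deterministic or is decided by a fair coin, and every play reaches an absorbing state.*

*(b) The set $R$ is complete analytic. In particular, no Borel condition on the reward is necessary and sufficient for (4).*

*(c) For every Borel function $\Phi:R\to\mathbb R$ there is $r\in R$, with $\|r\|\le1$, such that every Borel solution $u$ for $r$ satisfies*

$$\big|\Phi(r)-\big(u(z_1)-u(z_0)\big)\big|\ge\tfrac12 .$$

*Consequently, no Borel method gives a solution of (2.1) for every $r\in R$.*

PROOF. Take the game $G$ of Lemma 5 for the system of Lemma 6, and form $\widehat G$. Its law does not depend on the trees and satisfies (a). Its reward $r(\tau_0,\tau_1)$ has norm at most $1$ and depends continuously on the trees.

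If one of the trees has a branch, Lemmas 6, 5 and 4 give a continuous solution.

Conversely, let $u$ be any Borel solution. By Lemmas 4 and 5, its restriction to $F$ is semicontinuous and admissible. In particular $u(z_2)-u(z_0)=1$, and Lemma 6 gives

$$\tau_0\in\mathrm{WF}\ \Rightarrow\ u(z_1)-u(z_0)=0,\qquad \tau_1\in\mathrm{WF}\ \Rightarrow\ u(z_1)-u(z_0)=1. \tag{4.1}$$

Thus there is no Borel solution when both trees are in $\mathrm{WF}$.

The set $R$ is analytic, because it is the projection of the closed set of triples $(r,d,u)$ with $u\in C(S)$ satisfying (2.1). We have shown that $r(\omega,\omega)\in R$ exactly when $\omega\notin\mathrm{WF}$. This proves (b).

Let $C_0,C_1\subset K$ be the sets of Lemma 2(b). Choose continuous maps $\tau_i:K\to\mathrm{Tr}$ with $C_i=\tau_i^{-1}(\mathrm{WF})$, and put $r_z=r(\tau_0(z),\tau_1(z))$. Since $C_0$ and $C_1$ are disjoint, $r_z\in R$ for every $z\in K$.

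If (c) failed for $\Phi$, then (4.1) would give $\Phi(r_z)<1/2$ on $C_0$ and $\Phi(r_z)>1/2$ on $C_1$. The Borel set $\{z:\Phi(r_z)>1/2\}$ would separate $C_1$ from $C_0$, which is impossible.

The last assertion follows by taking $\Phi(r)=u_r(z_1)-u_r(z_0)$. ∎

REMARK 1. There is also a version for a single game. By a theorem of Kleene, some recursive tree has a branch but no hyperarithmetical branch [19, Chapter 16]. Take this tree for both $\tau_0$ and $\tau_1$, so that (4) holds.

The proof of Lemma 6 finds a branch by comparing values of $u$ at those points of $F$ which are finite rational combinations of the $1_t$. Hence for no Borel solution is the relation $u(x)<u(y)$ on this countable set hyperarithmetical.

REMARK 2. Parts (b) and (c) also hold for a law with $S=A=B=[0,1]$. By Milutin's lemma [20], there are a continuous map $\varphi$ of the Cantor set $C\subset[0,1]$ onto $S$ and a weakly continuous family of probabilities $\iota_s$ carried by $\varphi^{-1}(s)$.

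Read $t\in C$ as the state $\varphi(t)$, and identify $K$ with $C$. Replace each next state $s'$ by a point drawn from $\iota_{s'}$. Extend the reward and the law to $[0,1]^3$ by linear interpolation across the gaps of $C$ in each variable.

The new operator satisfies $\tilde Tv=(T\bar v)\circ\varphi$ on $C$, where $\bar v(s)=\int v\,d\iota_s$. So every new Borel solution equals $u\circ\varphi$ on $C$ for an old Borel solution $u$. Conversely, let $u$ be an old continuous solution. Since all transitions end in $C$, the equation itself extends $u\circ\varphi$ to a new continuous solution. The proof of (b) and (c) now applies unchanged.

## 5. The functional equation without condition (4)

We now assume only (2.3). The following lemma uses the method of semicontinuous limits known from average cost optimality inequalities; see [7, 14]. Put $U_n=V_n-nd$ and

$$h_k^+(s)=\sup_{n\ge k,\ s'\in S}\{U_n(s')-k\rho(s,s')\},\qquad h_k^-(s)=\inf_{n\ge k,\ s'\in S}\{U_n(s')+k\rho(s,s')\}.$$

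These functions are continuous and uniformly bounded. The first sequence decreases to a function $w^+$, and the second increases to a function $w^-$.

**LEMMA 7.** *Under (2.3), $d+w^+\le Tw^+$ and $Tw^-\le d+w^-$.*

PROOF. If $\phi$ is continuous and $\phi\ge U_n$ for all large $n$, then

$$w^+(s)\le\lim_k\sup_{s'}\{\phi(s')-k\rho(s,s')\}=\phi(s).$$

Since $h_k^+\ge U_n$ for $n\ge k$, the continuous function $Th_k^+-d$ dominates $U_{n+1}$ for $n\ge k$. Hence $Th_k^+-d\ge w^+$. Let $k\to\infty$ and use Lemma 1. The second inequality is symmetric. ∎

Consider the following statement.

**(P)** *Every game satisfying (1), (2), (3) and (2.3) has a bounded universally measurable solution of (2.1).*

**THEOREM 2.** *(a) There is a game satisfying (1)–(3) in which every play reaches one absorbing state $s_0$ and $\|V_n\|\le1$ for all $n$, but (2.1) has no Borel solution.*

*(b) The statement (P) implies that all projective sets are Lebesgue measurable. This remains true if (P) is restricted to games in which every play reaches one absorbing state.*

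*(c) ZFC with (P) is consistent if and only if ZFC with an inaccessible cardinal is consistent. If these theories are consistent, then (P) is independent of ZFC.*

PROOF. (a) In Lemma 5 take $F=\{s_0\}$, and let $E$ have two points, with $g=\pm1$ and $c=0$. No function is admissible. By Lemmas 4 and 5, $\widehat G$ has no Borel solution. Every play ends at $s_0$ and contains at most one nonzero reward, which is $\pm1$.

(b) Consider a solution for this game, normalized by $u(s_0)=0$. We have $d=0$. By (3.3), there are $\sigma,\sigma'\in\Sigma$, not depending on $u$, such that $\sigma_\infty=\sigma'_\infty=s_0$, and $u(\sigma_i)=1$, $u(\sigma'_i)=-1$ for all finite $i$. Formula (3.1) becomes

$$u(\sigma,\sigma',\omega)=\tfrac12\,1_{\mathrm{WF}}(\omega). \tag{5.1}$$

Let $Z\subset K$ be projective. By Lemma 2, there are quantifiers $Q_1,\dots,Q_p$ and a continuous map $\omega:K^{p+1}\to\mathrm{Tr}$ such that

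$$z\in Z\iff Q_1a_1\cdots Q_pa_p:\ \omega(z,a_1,\dots,a_p)\in\mathrm{WF}.$$

Add the states $(z,a_1,\dots,a_l)\in K^{l+1}$, $0\le l\le p$, with reward zero. For $l<p$, the next coordinate is chosen by player I if $Q_{l+1}$ is existential, and by player II otherwise. For $l=p$, the state moves to $(\sigma,\sigma',\omega(z,a_1,\dots,a_p))$.

The new game satisfies (1)–(3), every play reaches $s_0$, and $\|V_n\|\le1$. By (5.1) and backward induction, every normalized solution has $u(z)=\frac12 1_Z(z)$. Thus (P) implies that $Z$ is universally measurable. A Borel isomorphism carries this conclusion to the real line.

(c) By (b) and Lemma 3(b), (P) yields a model with an inaccessible cardinal, and (P) is false under the axiom of constructibility. It remains to prove (P) from the statement in Lemma 3(a).

Regard $S$, $A$ and $B$ as closed subsets of the Hilbert cube, so that the game is coded by a real. A set $D\subset S$ which is definable from a real and an ordinal is universally measurable. Indeed, any probability $\nu$ on $S$ is the image of Lebesgue measure on $[0,1]$ under a Borel map $\pi$, which is also coded by a real. So $\pi^{-1}(D)$ is Lebesgue measurable. Take Borel subsets of $\pi^{-1}(D)$ and of its complement whose measures add up to one. Their images are analytic subsets of $D$ and of $S\setminus D$ whose $\nu$-measures add up to one.

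Choose a constant $c$ with $w^+-c\le w^-$. Define, for all ordinals,

$$u_0=w^+-c,\qquad u_{\xi+1}=Tu_\xi-d,\qquad u_\xi=\sup_{\eta<\xi}u_\eta\quad(\xi\text{ a limit ordinal}). \tag{5.2}$$

To make the recursion meaningful in advance, use lower integrals in $T$. Each $u_\xi$ is definable from a real and $\xi$. It is therefore universally measurable, and the integrals are ordinary ones.

Lemma 7 and monotonicity give $u_\xi\le u_{\xi+1}\le w^-$ by transfinite induction. The bounded functions on $S$ form a set, so $u_{\xi+1}=u_\xi$ for some $\xi$. This function solves (2.1). ∎

The requirement of measurability in (P) cannot simply be omitted. If $Z$ is not $\nu$-measurable, add one state from which $z$ is drawn according to $\nu$. The integral in (2.1) at that state then does not exist.

## 6. The method of successive approximations in two cases

We first show that Theorems 1 and 2 need infinitely many actions for both players. In particular, they have no counterpart in dynamic programming with one controller.

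**THEOREM 3.** *Suppose that $A$ or $B$ is finite. Then (2.1) has a Borel solution if and only if (2.3) holds. On the set of such rewards, a solution is given by the Borel method*

$$d=\lim_n V_n(s)/n,\qquad u=\lim_{j\to\infty}\lim_{k\to\infty}\big(T^jh_k^{\pm}-jd\big), \tag{6.1}$$

*with the sign $+$ if $B$ is finite, and $-$ if $A$ is finite.*

PROOF. Necessity follows from (2.2). Let $B$ be finite and assume (2.3). By Lemma 1, the inner limit is the upper semicontinuous function $T^jw^+-jd$. By Lemma 7, these functions increase with $j$ and are bounded by $w^-$ plus a constant.

A supremum and a finite minimum both commute with increasing limits. So does $T$, by the monotone convergence theorem. Thus $u$ is a solution.

If $A$ is finite, the minimax theorem allows us to write $T$ as an infimum over $\lambda$ of a finite maximum. The same argument then applies to the decreasing sequence $T^jw^--jd$.

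Finally, $s'$ may be restricted to a countable dense set in the definition of $h_k^\pm$. Hence $r\mapsto h_k^\pm$ is a Borel map into $C(S)$. Since $Tu$ is jointly continuous in $r$ and $u\in C(S)$, (6.1) is a Borel method. ∎

For arbitrary compact action sets, the recurrence assumption of [1] can be weakened as follows. Call a closed set $C\subset S$ *viable* if for each $s\in C$ there are $a,b$ with $q(C|s,a,b)=1$.

**ASSUMPTION.** There is a state $s_0$ which belongs to every nonempty viable set.

The assumption of [1] implies this one, since Borel selectors give Markov policies which keep the state in any viable set. Here, however, $s_0$ need never be reached, as for an irrational rotation of the circle.

For $k\ge1$, put

$$\psi_k(s)=\min\{1,k\rho(s,s_0)\},\qquad M_kf(s)=\psi_k(s)\sup_{a,b}\int f\,dq(\cdot|s,a,b).$$

Let $j_k$ be the least positive integer $j$ with $\|M_k^j1\|\le1/k$. It does not depend on the reward. Define

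$$d_k=\frac{V_{kj_k}(s_0)}{kj_k},\qquad v_{k,0}=0,\qquad v_{k,j+1}=\psi_k\,(Tv_{k,j}-d_k),\qquad v_k=v_{k,j_k}. \tag{6.2}$$

**THEOREM 4.** *Under the above assumption the integers $j_k$ exist. If (4) also holds, there is exactly one continuous solution $(d,u)$ with $u(s_0)=0$, and $(d_k,v_k)$ converges uniformly to it. More precisely,*

$$\|v_k-u\|\le\varepsilon_k+\frac{2\|u\|}{k},\qquad\text{where }\ \varepsilon_k=\max_{\rho(s,s_0)\le1/k}|u(s)| .$$

PROOF. The continuous functions $M_k^j1$ decrease to an upper semicontinuous function $f\ge0$. By Lemma 1, $f=M_kf$, and the supremum in $M_kf$ is attained.

If $\max f>0$, it follows that the set where $f$ is maximal is viable and that $\psi_k=1$ on it. This set would contain $s_0$, although $\psi_k(s_0)=0$. Hence $f=0$. The convergence is uniform by Dini's theorem, so $j_k$ exists.

Let $(d,u)$ be any continuous solution with $u(s_0)=0$. By (2.2), $|d_k-d|\le\|u\|/(kj_k)$. Moreover,

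$$v_{k,j+1}-u=\psi_k\,(Tv_{k,j}-Tu)+\psi_k\,(d-d_k)-(1-\psi_k)u,$$

so that

$$|v_{k,j+1}-u|\le M_k|v_{k,j}-u|+|d_k-d|+(1-\psi_k)\varepsilon_k .$$

Since $M_k(f+c)=M_kf+c\psi_k$ for constants $c$, induction on $j$ gives

$$|v_{k,j}-u|\le\varepsilon_k+\|u\|\,M_k^j1+j\,|d_k-d| .$$

Taking $j=j_k$ proves the estimate, and $\varepsilon_k\to0$ by continuity. The sequence (6.2) does not depend on the chosen solution, which gives uniqueness. ∎

The game of Theorem 2(a) satisfies the assumption of this section. Therefore condition (4) cannot be replaced by (2.3) in Theorem 4.
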